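# Contiguous Cake Cutting: Sharp Thresholds for Monotone Valuations and Disjointly Valued Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how little envy can be guaranteed in polynomial time when every agent must receive a contiguous piece and the number of agents is part of the input. For monotone, not necessarily additive, valuations, the moving-knife algorithm of Goldberg, Hollender, and Suksompong adapts to give envy at most $1/2$. We prove that every smaller constant is PPAD-hard to achieve. We then consider items on a line with additive valuations, where each item is valued by at most one agent. Finding an envy-free allocation takes polynomial time if every agent values at most three items, and is PPAD-hard with four. Finally, for additive, piecewise uniform valuations of a cake, we prove PPAD-hardness for every constant envy below $1/11$ and every constant envy ratio below $1.324$. We do not show that these last two bounds are tight.

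## 1 Introduction

A cake can always be divided into intervals, one per agent, so that nobody envies anybody else (Stromquist, 1980). For three or more agents, however, no finite query protocol always finds such a division (Stromquist, 2008). One is therefore led to ask how much envy an efficient algorithm must tolerate.

Goldberg, Hollender, and Suksompong (2020) showed that for additive valuations, a single pass of a moving knife keeps the envy at most $1/3$. They asked whether some small constant is hard to achieve. They also proved that the problem with piecewise constant valuations and inverse-polynomial envy is equivalent to a discrete problem. There, items lie on a line, valuations are binary, and each item is valued by at most one agent.

Both problems were recently shown to be PPAD-complete by Kawase, Roy, and Sanpui (2026). Their instances have envy $\Theta(n^{-4})$ for $n$ agents, and the number of items per agent grows with $n$. This leaves open where tractability ends. Can the moving knife be beaten when additivity is not available? How many items must an agent value before the discrete problem becomes hard? We answer both questions exactly.

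### 1.1 Our Contributions

Throughout, the number of agents is part of the input.

First, in Section 3 we treat continuous monotone valuations. With its threshold raised to $1/2$, the algorithm of Goldberg et al. guarantees envy at most $1/2$. We prove that envy $\varepsilon$ is PPAD-hard for every constant $\varepsilon<1/2$. Thus the algorithm is optimal for this class unless PPAD $\subseteq$ FP.

Next, in Section 4 we study items on a line with additive valuations, where each item is valued by at most one agent. An envy-free allocation always exists (Marenco and Tetzlaff, 2014). We find one in polynomial time if each agent values at most three items. With four items the problem is PPAD-hard, even if all values lie in $\{0,2,3\}$.

Finally, in Section 5 we bound how far the guarantee of $1/3$ can be lowered for additive valuations. Every constant envy below $1/11$ is PPAD-hard, even if each agent uniformly values at most five intervals. The same holds for every constant envy ratio below $\rho\approx1.3247$, the real root of $\rho^3=\rho+1$. The binary discrete problem of Goldberg et al. is PPAD-hard with eleven items per agent.

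### 1.2 Further Related Work

For additive valuations, Arunachaleswaran et al. (2019) obtained a constant envy ratio. Barman and Kulkarni (2023) achieved envy $1/4+o(1)$ together with ratio $2+o(1)$. Kawase et al. (2026) list the complexity for fixed $0<\varepsilon\le1/4$ as open, and note that their hard instances admit an approximation scheme.

Deng, Qi, and Saberi (2012) and Gao et al. (2024) proved PPAD-hardness for preferences that depend on the whole partition. Hollender and Rubinstein (2023) did so for four non-monotone agents. Mackenzie and Suzuki (2026) did so for thirteen additive agents described by circuits, with $\varepsilon$ given in binary.

We reduce from Pure-Circuit (Deligkas et al., 2022), and borrow from that work the use of sorting to confine undetermined values. Our guards develop an idea from the NP-hardness proof of Goldberg et al., where a chain of auxiliary agents forces cuts into given intervals. Our comparators work by one agent displacing another, which recalls the link between comparator circuits and stable matching (Mayr and Subramanian, 1992).

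## 2 Preliminaries

The cake is an interval, which we rescale as convenient. A *monotone valuation* $v_i$ assigns a value to each subinterval. It is continuous in the endpoints, non-decreasing under inclusion, $0$ on single points, and $1$ on the whole cake. It is *additive* if it is the integral of a density. It is *piecewise uniform* if that density is constant on finitely many intervals and zero elsewhere.

An *allocation* consists of cuts $c_1\le\dots\le c_{n-1}$ and a bijection between the agents and the pieces $I_j=[c_{j-1},c_j]$, where $c_0,c_n$ are the ends of the cake. It is *$\varepsilon$-envy-free* if no agent values a piece more than $\varepsilon$ above her own. It has *envy ratio at most $\alpha$* if no agent values a piece more than $\alpha$ times her own. An *evaluate query* returns the value of an interval. A *cut query* returns the shortest interval with a given left end and a given value.

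A Pure-Circuit instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution gives each node $u$ a value $x_u\in\{0,1,\bot\}$ subject to the following rules.

- NOR, with inputs $u,v$ and output $w$: if $x_u=x_v=0$ then $x_w=1$, and if $x_u=1$ or $x_v=1$ then $x_w=0$.
- PURIFY, with input $u$ and outputs $v,w$: at least one of $x_v,x_w$ is in $\{0,1\}$, and if $x_u\in\{0,1\}$ then $x_v=x_w=x_u$.

**Theorem 2.1** (Deligkas et al., 2022). *Pure-Circuit is PPAD-complete.*

A *comparator* has two incoming wires and two outgoing wires, the latter for the maximum and the minimum. A *network* is an acyclic arrangement of comparators in which wires do not branch. In our networks some comparators are designated as *heads*, and each input wire is designated as a *tap* of one head. An assignment of bits to the wires is *consistent* if

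- every comparator computes correctly, and
- whenever both inputs of a head equal $b$, all taps of that head equal $1-b$.

**Lemma 2.2.** *From a Pure-Circuit instance one can build in polynomial time a network whose consistent assignments yield solutions of the instance. No tap enters its own head.*

*Proof.* Create a head for each node $u$. Set $x_u=b$ if both of its inputs equal $b$, and $x_u=\bot$ otherwise. Every tap mentioned below is a new wire.

For a NOR gate, each of the two inputs of head $w$ is the minimum of a tap of $u$ and a tap of $v$. Both are $1$ if $x_u=x_v=0$. Both are $0$ if $x_u=1$ or $x_v=1$.

For a PURIFY gate, feed two taps of $u$ into a new head $u'$. Sort four taps of $u'$ with comparators, obtaining $y_1\ge y_2\ge y_3\ge y_4$. Feed $y_1,y_2$ into head $v$ and $y_3,y_4$ into head $w$. At most one of these pairs is unequal. If $x_u\in\{0,1\}$, then all four bits equal $x_u$. ∎

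## 3 The Threshold for Monotone Valuations

**Theorem 3.1.** *Consider $n$ agents with monotone valuations.*

*(a) A $1/2$-envy-free allocation can be found with $O(n^2)$ cut and evaluate queries and polynomially many other operations.*

*(b) For every constant $\varepsilon<1/2$, finding an $\varepsilon$-envy-free allocation is PPAD-hard. So is achieving any constant envy ratio. This holds for explicitly given piecewise linear valuations.*

Part (a) is Algorithm 1 of Goldberg et al. with a different threshold. While some unserved agent values the remaining cake at least $1/2$, cut off the shortest prefix worth $1/2$ to an unserved agent and give it to her. The final remainder goes to an unserved agent if there is one, and is added to the last piece otherwise. Agents served in the loop have value at least $1/2$. All other agents value every piece at most $1/2$.

For part (b), each agent will have up to two favorite intervals and a fallback location. She represents the bit $1$ if she obtains a favorite. Otherwise she takes her fallback, which may lie inside the favorite of another agent and displace her. Displacement implements comparators. Negation and copying come from chains of overlapping intervals, in which the position of one cut controls the next.

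### 3.1 Proof of Theorem 3.1(b)

The cake is a sequence of unit-length *blocks*, each belonging to one agent. Every agent has a block called her *home*, and at most two *windows*. A window is the smallest interval containing two further blocks of hers, its *posts*.

A piece *meets* a block if their intersection has positive length, and *covers* an interval if it contains it. An agent is *high* at a window if her piece meets both of its posts. Her piece then covers all blocks between the posts. She is *low* if she is high at no window, and *at home* if her piece meets her home.

An allocation is *stable* if the following hold for every agent.

- **(S1)** If some piece covers one of her windows, she is high.
- **(S2)** If some piece covers her home, she is high or at home.

It is *strongly stable* if, in addition, every low agent is at home.

Take a network from Lemma 2.2. Each wire is represented by an agent, and carries $1$ exactly when she is high. The gadgets consist of *slots*, which are runs of consecutive blocks. We list the blocks of a slot from left to right, writing an agent's name for one of her posts and $h_A$ for the home of $A$.

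**Tap-Gadget.** For each tap there are three agents $R,P,E$, each with one window. The *reader* $R$ represents the tap. The gadget is the slot
$$E\;\;R\;\;P\;\;\star\;\;E.$$
The blocks $R$ and $P$ shown are right posts. The symbol $\star$ denotes a *link*. It consists of the left post of $P$ and then the left post of $R$ for the Tap-Gadget in the next slot, and is empty if the next slot is not a Tap-Gadget. Thus $P$'s window strictly contains $R$'s window, and both begin in the preceding slot.

**Comparator-Gadget.** Consider a comparator whose inputs are represented by $A$ and $B$. New agents $X$ and $Y$ represent its maximum and minimum. The gadget consists of two consecutive slots,
$$X\;\;h_A\;\;X\;\;X'\qquad\text{and}\qquad Y\;\;h_B\;\;X'\;\;\star\;\;Y.$$
Agent $X$ has two windows. The posts of the first are marked $X$, and those of the second are marked $X'$.

**Instance.** A *row* is a Comparator-Gadget followed by the Tap-Gadgets of its taps, if any. A *wall* is an agent without windows, and a *wall slot* consists of her home alone. Place the rows in any order, with a wall slot between consecutive rows.

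For the $j$th slot from the left, add a *guard*. She has one window $W_j$, whose posts lie immediately before and after the slot. At the right end of the cake add a *rest area*. It consists of the home of one more wall, followed by all homes not yet placed.

Given an allocation, the *anchor* of a low agent is her home. For a high agent, fix a window at which she is high; her anchor is its right post. A slot *anchors* an agent if it contains her anchor.

**Lemma 3.2.** *Consider an allocation in which the agents of the Tap-Gadgets satisfy (S1).*

*(a) In each Tap-Gadget, $P$ is low, and $R$ and $E$ are not both high.*

*Now let slots $s+1,\dots,s+t$ be the Tap-Gadgets of a row. Suppose that each such slot $j$ anchors the owner of $I_j$.*

*(b) If $c_s$ lies before the link of slot $s$, then all $t$ readers are high.*

*(c) If an agent other than the first reader has a piece covering that link, then all $t$ readers are low.*

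*Proof.* (a) If $P$ were high, her piece would cover the only window of $R$. Then $R$ could not be high, contradicting (S1). If $E$ is high, her piece covers the right post of $R$.

(b) The piece $I_{s+1}$ starts before the window of the first $P$. By (a) and (S1), it does not cover this window. Hence $c_{s+1}$ lies before the next link, and $I_{s+1}$ misses the right post of $E$. The owner of $I_{s+1}$ is anchored in slot $s+1$, so she must be $R$, and she is high. Repeat the argument along the row.

(c) The first reader is low, so slot $s+1$ anchors $E$. Thus $E$ is high and her piece covers the next link. Repeat along the row. ∎

**Lemma 3.3.** *In a strongly stable allocation, each slot $j$ anchors exactly one agent. This agent owns $I_j$, and $c_j$ lies in the interior of $W_j$.*

*Proof.* First, no guard's piece covers a slot. For a wall slot this follows from (S2). A Tap-Gadget contains the only window of $E$, and the second slot of a comparator contains the only window of $Y$. A guard covering either would violate (S1). A guard covering the first slot of a comparator would cover one window of $X$ and a post of the other, again violating (S1). So all guards are low, and by (S1) every $W_j$ has a cut in its interior.

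Second, no slot anchors two agents. For Tap-Gadgets this is Lemma 3.2(a). If a comparator slot anchors $X$ or $Y$, her piece covers the home in that slot, so the owner of this home is not low. If $Y$ is high, her piece covers the right post of the second window of $X$, so $X$ is not anchored there.

Now use induction on $j$. The cuts $c_1,\dots,c_{j-1}$ lie in earlier guard windows, so $c_j$ lies before the right end of $W_j$. Every agent's piece meets her anchor, so the owner of $I_j$ is anchored in one of the first $j$ slots. The agents anchored in earlier slots own earlier pieces. She is therefore anchored in slot $j$, which also places $c_j$ after the left end of $W_j$. ∎

**Proposition 3.4.** *Every strongly stable allocation gives a consistent assignment.*

*Proof.* Consider a comparator in slots $j$ and $j+1$. Suppose that $X$ is low. By (S1), her first window has a cut in its interior, which must be $c_j$. Then $I_{j+1}$ starts before her second window and cannot cover it. We conclude:

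$(*)$ If $X$ is low, then $c_{j+1}$ lies before the link and the right post of $Y$. In particular, $Y$ is low by Lemma 3.3.

Slot $j$ anchors exactly one of $A,X$, and slot $j+1$ anchors exactly one of $B,X,Y$. There are three cases.

- If $A$ is high, then slot $j$ anchors $X$. So $X$ is high, and $Y$ is high exactly when $B$ is.
- If $A$ and $B$ are low, they are the two anchored agents. So $X$ and $Y$ are low.
- If $A$ is low and $B$ is high, exactly one of $X,Y$ is high. By $(*)$, it is $X$.

Thus the comparator computes correctly. Now suppose that it is a head. If both inputs are $0$, then $(*)$ and Lemma 3.2(b) make all its taps $1$. If both are $1$, then $Y$'s piece covers the link, and Lemma 3.2(c) makes all its taps $0$. ∎

It remains to choose the valuations. For an agent with home $h$, let $v(I)$ be the maximum of
$$\theta\cdot\min\{1,\;n\,|I\cap h|\}$$
and of the terms $\min\{|I\cap p|,|I\cap p'|\}$, one for each of her windows with posts $p,p'$. Take $\theta=1$ for walls and $\theta=1/2$ for everyone else. These valuations are monotone, continuous, and normalized.

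Consider an $\varepsilon$-envy-free allocation with $\varepsilon<1/2$. Some piece contains at least a $1/n$ fraction of any given agent's home, and she values it at least $1/2$. Her own value is therefore positive, so she is high or at home. If a piece covers one of her windows, her own value exceeds $1/2$, so she is high. The allocation is thus strongly stable. Proposition 3.4 and Lemma 2.2 complete the reduction.

For envy ratio $\alpha\ge1$, replace $\theta=1/2$ by a positive rational $\theta<1/\alpha$. The same two deductions apply. ∎

*Remark.* On the instances with $\theta=1/2$, all cuts made by the algorithm in part (a) are multiples of $1/(2n)$, and it runs in polynomial time in the bit model. The two bounds therefore match on this explicit class.

## 4 The Threshold for Indivisible Items

We now consider items on a line with non-negative additive valuations. All items must be allocated, and each agent receives a contiguous, possibly empty, bundle. The valuations are *disjoint* if each item is valued positively by at most one agent.

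**Theorem 4.1.** *For disjoint additive valuations, finding a contiguous envy-free allocation*

*(a) takes polynomial time if every agent values at most three items;*

*(b) is PPAD-hard if every agent values at most four items, even if all values lie in $\{0,2,3\}$.*

### 4.1 Four Items

Take the instance of Section 3.1. Turn each block into an item, except that the adjacent blocks $X\,X'$ in each comparator become a single item. Each agent values her home at $3$ and each of her post items at $2$. She values at most four items.

In an envy-free allocation everyone has value at least $3$, so each wall receives her home. Every other agent's home is separated from her posts by the home of a wall. She therefore receives either her home and no post, or at least two post items. In the second case, contiguity gives her a whole window. If some bundle contains one of her windows, she needs value at least $4$, so the second case applies.

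Viewed as an allocation of the cake, the allocation is strongly stable. Proposition 3.4 and Lemma 2.2 prove part (b). ∎

### 4.2 Three Items

Agents who value nothing can be ignored. Let each agent's *home* be a most valuable item of hers. Suppose that she values two other items, that both lie on the same side of her home, and that together they are worth more than it. Then these items are the *posts* of her *window*, the interval of items from one to the other. Otherwise she has no window.

An agent who receives her window is envy-free. So is an agent who receives her home, provided that no bundle contains her window. We will put every agent in one of these two situations.

**Cores and gaps.** Let $r$ be the maximum number of pairwise disjoint windows. Select disjoint windows greedily from the left, always taking the one that ends first. Let their owners be $k_1,\dots,k_r$ and their last items be $a_1<\dots<a_r$. The symmetric procedure from the right gives owners $\ell_1,\dots,\ell_r$ and first items $b_1<\dots<b_r$.

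By the usual exchange argument, the $t$th of any $r$ disjoint windows starts no later than $b_t$ and ends no earlier than $a_t$. In particular, $a_{t-1}<b_t$. We also have $b_t<a_t$. Indeed, no item is both a left and a right post, and $b_t>a_t$ would give $r+1$ disjoint windows.

The line thus splits as $M_0,C_1,M_1,\dots,C_r,M_r$, with *cores* $C_t=[b_t,a_t]$ and possibly empty *gaps* $M_t$. The greedy choices give the following facts.

- The windows of $k_t$ and $\ell_t$ both contain $C_t$, and no gap contains a window.
- The only window in $M_{t-1}\cup C_t$ is that of $k_t$. It includes the last item of this interval.
- The only window in $C_t\cup M_t$ is that of $\ell_t$. It includes the first item of this interval.

Call an agent $x$ *spare* unless $x=k_t=\ell_t$ for some $t$. If nobody is spare, every agent can receive her window, and we extend the bundles arbitrarily. Assume from now on that a spare agent exists.

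**Trails.** The *trail* of a spare agent $x$ begins with $x_0=x$. If the home of $x_i$ lies in a core $C_t$ containing none of the homes of $x_0,\dots,x_{i-1}$, choose $x_{i+1}\in\{k_t,\ell_t\}\setminus\{x\}$. Otherwise stop. The agents on the trail are distinct. Hence it stops at a region $Z(x)$, which is either a gap containing a home from the trail or a core containing two.

Define a partition $\Pi(x)$ of the line into *segments*. Join each core left of $Z(x)$ to the gap on its left, and *mark* its last item. Join each core right of $Z(x)$ to the gap on its right, and mark its first item. If $Z(x)$ is a gap, it forms a segment by itself. If it is a core, split it between the two homes and join each part to the adjacent gap.

**Claim.** *We can find a partition into segments, with marked items, and a set $T$ of agents such that:*

1. *Each segment either contains no window and contains a home from $T$, or contains exactly one window, one of whose posts is marked.*
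2. *Each marked item is adjacent to a boundary between two segments, and no boundary has marked items on both sides.*
3. *A segment containing the window of an agent in $T$ also contains a home from $T$.*

*Proof.* The partition $\Pi(x)$ and the trail of $x$ satisfy properties 1 and 2. They satisfy property 3 for all agents other than $x$, since the window of $x_{i+1}$ contains the home of $x_i$. So we are done if no segment of $\Pi(x)$ contains a window of $x$. This holds whenever $x$ is not among the agents $k_t,\ell_t$.

Suppose then that every agent is among these, and choose $t$ with $k_t\ne\ell_t$. The choice $x=\ell_t$ succeeds unless $Z(\ell_t)$ lies left of $C_t$. The choice $x=k_t$ succeeds unless $Z(k_t)$ lies right of $C_t$.

If both fail, use the segments and marks of $\Pi(\ell_t)$ to the left of $C_t$, and those of $\Pi(k_t)$ to its right. Split $C_t$ into two non-empty unmarked parts, and add each to the neighboring segment. The only windows that meet $C_t$ are those of $k_t$ and $\ell_t$, and both are now split. The union of the two trails serves as $T$. ∎

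**The allocation.** Let $L$ initially consist of $T$ and all agents who have no window inside a segment. While some segment contains a home from $L$ and the window of an agent outside $L$, add that agent to $L$. By property 3, a segment with a window now contains a home from $L$ if and only if the window's owner is in $L$.

For each segment whose window belongs to an agent in $L$, move the marked post across the adjacent boundary. Property 2 keeps the segments contiguous. The move splits this window. It completes no other window, because a post belongs to only one agent.

Every segment now has one of two forms. It may contain the window of exactly one agent, who is outside $L$, and no home from $L$; then give it to that agent. Otherwise it contains homes from $L$ and no window; then divide it among the owners of these homes so that each gets her own. Every agent is envy-free, and all steps take polynomial time. This proves part (a). ∎

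## 5 Hardness for Additive Valuations

**Theorem 5.1.** *The following problems are PPAD-hard, even for piecewise uniform valuations with non-overlapping supports of at most five intervals each:*

*(a) finding an $\varepsilon$-envy-free allocation, for any constant $0\le\varepsilon<1/11$;*

*(b) finding an allocation with envy ratio at most $\alpha$, for any constant $1\le\alpha<\rho$, where $\rho^3=\rho+1$.*

Additivity raises two difficulties. An agent may combine blocks from different windows, so her windows must be far apart. Moreover, an agent whose home is cut may settle for a single post. We rule this out by accounting for every cut.

### 5.1 The Construction

We keep the terminology and the Tap-Gadget of Section 3.1.

**Network.** Start with the network of Lemma 2.2. Replace each tap by the minimum of two new input wires, its two *copies*. Each copy gets a Tap-Gadget and is represented by its reader. Let $N$ be the number of Tap-Gadgets.

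Add $N$ further input wires, represented by the agents $E$. Then append a polynomial-size sorting network acting on all $2N$ outgoing wires. Call its $N$ largest outputs *upper* and the other $N$ *lower*. Fix a topological order in which the sorting network comes last.

**Comparator-Gadget.** Now $X$ and $Y$ both have two windows, one in each of the slots
$$Y\;\;X\;\;h_A\;\;X\;\;\star\;\;Y\qquad\text{and}\qquad Y\;\;X\;\;h_B\;\;X\;\;\star\;\;Y.$$
These slots begin two separate rows. For a head, the first row continues with the Tap-Gadgets of the first copies of its taps, and the second row with those of the second copies.

**Base slots.** The home of each agent $P$ and of each lower output forms a one-block slot, which is a row by itself. Place these rows first, followed by the comparator rows in reverse topological order. Put wall slots before, between, and after the rows. Append one more wall slot if needed to make the number of slots even.

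Call these slots $S_1,\dots,S_q$ from left to right, and note that $q\ge6$. They are the *base slots*, and the agents so far are the *base agents*. The homes of the upper outputs go in a rest area at the right end. The layout has three properties.

- **(L1)** There are exactly $q$ base agents. A wall accounts for one agent and one slot, and a comparator for two of each. The other $3N$ agents are matched by $N$ Tap-Gadgets, $N$ homes of agents $P$, and $N$ homes of lower outputs.
- **(L2)** Call an agent's home and windows her *sites*. Any two sites of a base agent are separated by a wall slot.
- **(L3)** Except for readers and upper outputs, every base agent's home lies left of all her posts.

**Guards.** Add guards $G_1,\dots,G_q$. For $t<q$, the home of $G_t$ is a one-block slot $H_t$. The home of $G_q$ is in the rest area. The slots are ordered as
$$H_{q-1},\dots,H_3,H_1,\;\;S_1,\;\;H_2,H_4,\dots,H_{q-2},\;\;S_2,S_3,\dots,S_q.$$
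Guard $G_t$ has a window immediately enclosing $S_{t+2}$, with indices modulo $q$. If $t\ge2$, she has a second window immediately enclosing $H_{t-1}$. There are $n=2q$ agents and $n-1$ slots, and the $n-1$ guard windows have disjoint interiors.

**Valuations.** Each agent values her own blocks uniformly. The table gives their lengths, which we also use as unnormalized values. For part (b), fix a rational $\beta$ with $\alpha<\beta<\rho$.

| Agent | Posts in (a) | Home in (a) | Posts in (b) | Home in (b) |
|---|---|---|---|---|
| with two windows | $2,2,2,2$ | $3$ | $1,1,1,1$ | $\beta$ |
| reader (left post first) | $2,4$ | $5$ | $1,\beta$ | $\beta^2$ |
| other, with one window | $3,3$ | $5$ | $1,1$ | $\beta$ |
| wall | none | $11$ | none | $1$ |

### 5.2 Proof of Theorem 5.1

Fix an allocation with the required envy bound. An agent is *stretched* if her piece meets her blocks in two different sites.

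**Lemma 5.2.** *An agent who is not stretched satisfies (S1), (S2), and the following.*

- **(S3)** *If she is a reader and another agent's piece covers her right post, she is at home.*
- **(S4)** *If at most one cut lies in the interior of her home, her piece meets one of her blocks.*

*Proof.* Write $y\succ x$ if $y\ge x+1$ in part (a), and if $y>\alpha x$ in part (b). If $y\succ x$, an agent who values some piece at least $y$ receives more than $x$. In part (a) this holds because her total value is $11$ and $11\varepsilon<1$. The table gives
$$\text{window}\succ\text{home}\succ\text{each post},\qquad \tfrac12\,\text{home}\succ0.$$
For readers it also gives $\text{right post}\succ\text{left post}$. In part (b), these relations use $\beta^2<2$ and $\beta^3<1+\beta$. A low agent who is not stretched meets at most one of her blocks, and the four properties follow. ∎

A wall cannot be stretched, so by (S2) no other agent's piece covers her home. By (L2), no base agent is stretched. Lemma 5.2 therefore applies to all base agents. In formulas, we identify an agent with her bit.

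**Lemma 5.3.** *Every comparator satisfies $X\le\max(A,B)$ and $Y\le\min(A,B)$. All lower outputs are low.*

*Proof.* If $X$ is high, her piece covers $h_A$ or $h_B$, and the owner of that home is high by (S2).

Suppose that $Y$ is high, say in the slot containing $h_A$. Then $A$ is high by (S2). The piece of $Y$ also covers a window of $X$. By (S1), $X$ is high in the other slot, so $B$ is high too.

Since maximum and minimum are monotone, each wire is at most its value in a correct evaluation of the network on the same inputs. By Lemma 3.2(a), at most $N$ inputs are $1$. Hence all lower outputs are $0$. ∎

**Lemma 5.4.** *All guards are low. For each $j$, the cut $c_j$ is the only cut in the interior of the $j$th guard window from the left.*

*Proof.* First, no guard's piece covers a base slot. A one-block base slot is the home of a low agent, so (S2) applies. A Tap-Gadget contains the only window of $E$, so (S1) applies. If a guard covered a comparator slot, (S1) would make both $X$ and $Y$ high in the other slot, which is impossible.

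We show by induction on $t$ that $G_t$ is low and not stretched. By the induction hypothesis and (S2), her piece covers no $H_s$ with $s<t$. It covers no base slot either, so she is low. She is not stretched because any two of her sites are separated by one of these slots:

- for $t\le q-2$, by $S_1$ or $S_2$;
- for $t=q-1$, by $H_1$ or $H_2$;
- for $t=q$, by $S_1$ or $S_3$.

By (S1), each of the $n-1$ guard windows has a cut in its interior. There are only $n-1$ cuts. ∎

**Lemma 5.5.** *Every comparator computes correctly. Moreover, if the $j$th slot from the left is one of $S_2,\dots,S_q$, then it anchors the owner of $I_j$.*

*Proof.* By Lemma 5.4, the last piece $I_n$ covers the rest area. Since $G_q$ is low, (S2) shows that she owns $I_n$. Applying (S2) again shows that all $N$ upper outputs are high.

At most $N$ inputs are $1$, and no comparator increases the number of ones. Hence all inequalities in Lemma 5.3 are equalities, and exactly one of $R,E$ is high in each Tap-Gadget. In particular, if a reader is low, the piece of $E$ covers her right post, so she is at home by (S3).

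No base slot anchors two agents. For Tap-Gadgets this is Lemma 3.2(a). In a comparator slot, $X$ and $Y$ cannot both be high, and if either is, then so is the owner of the enclosed home. Since the upper outputs are high, all base agents are anchored in base slots. By (L1), each base slot anchors exactly one.

Each base agent's piece meets a block in her anchoring slot or to its right. This is clear for high agents and for readers at home. For the other low agents it follows from (S4), Lemma 5.4, and (L3).

The cut $c_{j-1}$ lies before the $j$th slot. So a base agent anchored in that slot owns a piece $I_i$ with $j\le i\le n-1$. The slots $S_2,\dots,S_q$ occupy the last $q-1$ positions, and downward induction from $j=n-1$ gives $i=j$. ∎

Now consider a head. If both of its inputs are $0$, then $X$ is low, and each of her windows has a cut in its interior. By Lemma 5.4, the cut belonging to each of the two slots lies before its link. Lemma 3.2(b) makes the readers in both rows high, so every tap of the head equals $1$.

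If both inputs are $1$, then $Y$ is high, and her piece covers the link in one of the two rows. By Lemma 3.2(c), all readers in that row are low. Each tap is the minimum of its two copies, so it equals $0$.

We have obtained a consistent assignment of the original network, and Lemma 2.2 completes the proof. ∎

**Corollary 5.6.** *For disjoint binary valuations of items on a line, finding a contiguous envy-free allocation is PPAD-hard even if every agent values exactly eleven items.*

*Proof.* Divide the blocks used for Theorem 5.1(a) into unit items. An envy-free allocation of the items is an envy-free allocation of that cake. ∎

*Remark.* The binary problem is easy with at most four items per agent, so Theorem 4.1(b) needs unequal values. Grow a bundle from left to right. Give it to an unserved agent as soon as it contains at least one of her items, and at least as many as remain to its right. Add any final remainder to the last bundle. Every agent is served by her last item at the latest, and no earlier bundle contains two of her items. Hence nobody is envious.

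## 6 Conclusion

We have located two boundaries of efficient contiguous fair division, assuming PPAD $\not\subseteq$ FP. For monotone valuations, the least achievable constant envy is $1/2$. For disjoint additive valuations of items, exact envy-freeness is tractable up to three items per agent and no further.

Our other bounds leave gaps. For additive valuations of a cake, we have not determined whether $1/11$ and $\rho$ can be raised toward the guarantees $1/4+o(1)$ and $2+o(1)$ of Barman and Kulkarni. For disjoint binary valuations, the cases of five to ten items per agent remain open.
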